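# Optimal trimming for covariance estimation: arbitrary distributions, contamination, and exact constants

Claude

*Autonomous unpublished manuscript*

**Abstract**

The trimmed mean estimates a trimmed population mean whatever the distribution of the data. We ask for the corresponding statement about covariance matrices. We are given $n$ points from an arbitrary distribution on $\mathbb{R}^d$, a fraction $\epsilon$ of which is corrupted. We want a matrix that is at most $c$ times the covariance and, in every direction, at least the variance that remains after trimming mass $\delta$.

We show that the smallest $\delta$ attainable with confidence $1-\alpha$ is asymptotic to
$$d\left(\epsilon+\frac{\log(d/\alpha)}{\theta\, n}\right),\qquad\text{where } e^\theta-1=c\,\theta .$$
Thus the dimension multiplies the confidence and contamination terms, in contrast with the additive rates known under bounded kurtosis. A reweighted sample covariance attains the optimum, and the lower bound holds for all estimators.

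**Keywords:** trimmed mean, covariance, adversarial contamination, minimax constants.

## 1 Introduction

This paper is about estimating the matrix $\Sigma=\mathbb{E}[XX^\top]$ of a random vector $X\in\mathbb{R}^d$ when nothing is known about the law of $X$. For centered $X$, this is the covariance matrix.

The thesis [Fernandez-Rico, 2022] studies two ways of discarding data. The first is the trimmed mean of a scalar sample, with about $\epsilon n+\log(1/\alpha)$ points removed. Its basic concentration property (Theorem 2.10 there) holds for every distribution, because the estimator is compared with a *trimmed* population mean. The second is a reweighted sample covariance. It removes the weight of about $r(\Sigma)+\log(1/\alpha)$ points, where $r(\Sigma)\le d$ is the effective rank, and its analysis requires bounded kurtosis.

We ask whether covariance estimation has an assumption-free theory like that of the trimmed mean, and how much trimming it needs. To our knowledge, this question has not been considered before.

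**Assumption 1.1** (i.i.d. data with contamination). $X_1,\dots,X_n$ are i.i.d. vectors in $\mathbb{R}^d$ with law $P$. We assume $\mathbb{E}[\|X_1\|^2]<+\infty$ and set $\Sigma:=\mathbb{E}[X_1X_1^\top]$. The observations $X_1',\dots,X_n'$ are arbitrary random vectors on the same probability space with $\#\{i: X_i'\ne X_i\}\le b$. Here $b=\epsilon n$ is a known nonnegative integer.

In this generality $\Sigma$ cannot be estimated within any factor, since most of it may come from an event that never occurs in the sample. As in one dimension, we let the estimator ignore events of small probability.

**Definition 1.2** (minimax trimming level). For $v\in\mathbb{R}^d$, let $F_v^{-1}$ be the quantile function of $\langle X_1,v\rangle^2$. For $\delta\in[0,1]$, set
$$\sigma^2_\delta(v):=\int_0^{1-\delta}F_v^{-1}(u)\,du .$$
Fix $c>1$ and $\alpha\in(0,1)$. Consider the requirement that a symmetric matrix $\widehat\Sigma$, computed from the observations, satisfy
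$$\forall v\in\mathbb{R}^d:\quad \sigma^2_\delta(v)\le\langle v,\widehat\Sigma v\rangle\le c\,\langle v,\Sigma v\rangle. \tag{1.1}$$
We let $\delta_\star$ be the infimum of those $\delta$ for which some estimator satisfies (1.1) with probability at least $1-\alpha$ whenever Assumption 1.1 holds.

Let $\theta(c)$ be the positive solution of $e^\theta-1=c\,\theta$. It is continuous and increasing in $c$, with $\theta(2)\approx1.256$ and $\theta(c)\sim2(c-1)$ as $c\downarrow1$.

**Theorem 1.3** (Main result). *Fix $c>1$ and define*
$$\delta_0:=\frac dn\left(b+\frac{\log(d/\alpha)}{\theta(c)}\right).$$
*Along any sequence of parameters $(n,d,b,\alpha)$ with $d\to+\infty$, $\alpha\to0$ and $\delta_0\to0$, we have $\delta_\star/\delta_0\to1$.*

Theorem 6.1 gives a nonasymptotic and stronger form of the upper bound, in which a single trimming of $P$ serves all directions.

The factor $d$ is the cost of requiring the estimate to be a matrix. If $\langle v,\widehat\Sigma v\rangle$ could be replaced by an arbitrary function of $v$, one could trim each direction separately. Standard VC bounds for slabs would then give $\delta$ of the additive order $(b+d\log n+\log(1/\alpha))/n$.

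The upper bound rests on the following inequality. It holds for every sample size and has no unspecified constants.

**Theorem 1.4** (Distribution-free trimming). *For every real $k>0$ there are weights $w_1,\dots,w_n\in[0,1]$, depending only on $k$, $b$ and the observations, such that*
$$\sum_{i=1}^n(1-w_i)\le d\,(b+k)$$
*and, under Assumption 1.1,*
$$\forall c>1:\quad\mathbb{P}\left[\frac1n\sum_{i=1}^nw_iX_i'X_i'^\top\preceq c\,\Sigma\right]\ge1-d\,e^{-k\,\theta(c)}.$$
*The weights do not change when an invertible linear map is applied to the observations.*

Asymptotically, no rule achieves this guarantee by removing less weight (Remark 7.1), and the weights may be taken in $\{0,1\}$ (Remark 6.2).

**1.1 Main proof ideas.** The weights come from minimizing one function of two matrices. The first matrix is a Student-type scatter matrix, which protects against random fluctuations and removes weight at most $dk$. The second plays the role of the $b$-th largest observation. It protects against contamination and removes weight at most $db$. The two are coupled so that these costs add with no loss. A monotonicity argument then reduces Theorem 1.4 to a matrix Chernoff bound at one deterministic matrix.

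For the left side of (1.1), we show that every reweighting of the sample nearly dominates a trimmed population covariance, with almost the same trimmed mass. The error here must be $o(d\log d)$ points, which rules out the usual VC estimates. We obtain $O(d\log\log d)$ by combining the skew Bollobás theorem with a Gaussian covering argument.

For the minimax lower bound, one coordinate of small variance is overrepresented by chance and then inflated by the adversary. It becomes indistinguishable from the coordinates of large variance, so nearly all of those must be trimmed.

**1.2 Further background.** Under bounded kurtosis, optimal operator norm rates are obtained in [Fernandez-Rico, 2022] and, with contamination, in [Abdalla and Zhivotovskiy, 2022, Oliveira and Rico, 2024]. Relative error bounds under that assumption appear in [Ostrovskii and Rudi, 2019]. We remove the assumption and change the target accordingly. We do not improve those rates.

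With only two moments, it is known that a large part of the sample has bounded covariance. See [Charikar et al., 2017, Proposition 1.1] and the stability theorems of [Diakonikolas et al., 2020, Oliveira et al., 2026]. These bounds are in operator norm, and turning them into bounds relative to $\Sigma$ requires whitening by the unknown $\Sigma$. The outlier removal of [Dunagan and Vempala, 2004] is linearly invariant, but its guarantee depends on the bit length of the data. A scalar relative of Theorem 1.4 is the deletion method [Janson and Ruciński, 2004].

Several of our ingredients have earlier sources.

- The map $\Psi$ of Section 3 defines the Student scatter estimator [Kent and Tyler, 1991]. The use of its monotonicity goes back to [Maronna, 1976].
- Equation (3.2) is a weighted form of the equation in [Tyler, 1987].
- Leverage scores are bounded by reweighting few points in [Cohen et al., 2015]. Fixing the total removed weight is an idea of [Lee and Valiant, 2020].
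- Our exponential moment bound follows the method of [Catoni, 2012, Minsker, 2018].

Finally, products of dimension and confidence terms were found for affine-equivariant mean estimation in [Chen and Cherapanamjeri, 2023].

**1.3 Organization.** Section 2 collects preliminaries, and Section 3 proves Theorem 1.4. Sections 4 and 5 control the lower tail. Section 6 presents the final estimator, and Section 7 the matching lower bound. A calculus lemma is proved in the Appendix.

## 2 Some preliminaries

We write $[n]:=\{1,\dots,n\}$ and $x\wedge y:=\min\{x,y\}$. The symbols $\preceq$ and $\prec$ refer to the positive semidefinite order, and $\|\cdot\|_F$ is the Frobenius norm. Constants such as $C(\eta)$ depend only on their arguments and may change between occurrences.

The proofs of our theorems use the following two published results.

**Theorem 2.1** (i.i.d. case of [Tropp, 2012, Theorem 3.6]). *If $Y_1,\dots,Y_n$ are i.i.d. bounded symmetric $d\times d$ matrices, $\lambda>0$ and $t\in\mathbb{R}$, then*
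$$\mathbb{P}\left[\lambda_{\max}\Big(\sum_iY_i\Big)\ge t\right]\le d\,e^{-\lambda t}\,\big\|\mathbb{E}[e^{\lambda Y_1}]\big\|_{\rm op}^n.$$

**Theorem 2.2** (Skew Bollobás theorem [Frankl, 1982]). *Let $(A_j,B_j)_{j\le s}$ be pairs of sets with $\#A_j\le p$, $\#B_j\le q$ and $A_j\cap B_j=\emptyset$. If $A_j\cap B_l\ne\emptyset$ for all $j<l$, then $s\le\binom{p+q}{p}$.*

The constant $\theta(c)$ enters through the next lemma.

**Lemma 2.3** (Proof in Appendix A). *Let $c>1$, $\theta:=\theta(c)$ and $\zeta:=1-ce^{-\theta}$. Then $\zeta\in(0,1)$, and $\lambda:=\theta/\zeta$ satisfies*
$$\forall\ell\ge0:\quad\exp\left(\frac{\lambda\ell}{1+\ell}\right)\le1+c\,(\lambda-\theta)\,\ell.$$

## 3 The weights

**3.1 A deterministic construction.** Fix $x_1,\dots,x_n\in\mathbb{R}^d$, a real $k>0$ and an integer $b\ge0$.

**Definition 3.1.** For $J\subset[n]$ and $Q\succ0$, set
$$\Psi_J(Q):=\sum_{i\in J}\frac{x_ix_i^\top}{1+k\langle x_i,Q^{-1}x_i\rangle}.$$
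We call $Q$ a *barrier* if $\Psi_J(Q)\prec Q$ for some $J$ with $\#J\ge n-b$.

The map $\Psi_J$ is nondecreasing for $\preceq$, and $\Psi_J(tQ)\preceq t\,\Psi_J(Q)$ for $t\ge1$.

**Proposition 3.2.** *There is $w\in[0,1]^n$ with $\sum_i(1-w_i)\le d(b+k)$ such that $\sum_iw_ix_ix_i^\top\preceq Q$ for every barrier $Q$.*

*Proof.* Assume first that $b>0$. Fix $\rho>0$ and minimize, over $G,H\succ0$, the function
$$\sum_{i=1}^n\log\max\big\{1+\langle x_i,Gx_i\rangle,\ \langle x_i,Hx_i\rangle\big\}-k\log\det G-b\log\det H+\rho\operatorname{tr}(G+H).$$
The first sum is nonnegative. The rest tends to $+\infty$ when an eigenvalue of $G$ or $H$ tends to $0$ or $+\infty$. Hence a minimizer $(G,H)$ exists. Write $g_i:=\langle x_i,Gx_i\rangle$ and $h_i:=\langle x_i,Hx_i\rangle$.

Each term with $x_i\neq0$ is a maximum of two smooth functions, and the other terms vanish. The first-order conditions therefore give multipliers $u_i\in[0,1]$, with $u_i=0$ if $h_i<1+g_i$ and $u_i=1$ if $h_i>1+g_i$, such that
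$$\sum_{i}\frac{1-u_i}{1+g_i}\,x_ix_i^\top+\rho I=k\,G^{-1},\tag{3.1}$$
$$\sum_{i:\,u_i>0}\frac{u_i}{h_i}\,x_ix_i^\top+\rho I=b\,H^{-1}.\tag{3.2}$$
Define $w_i:=(1-u_i)/(1+g_i)$ and $T:=\sum_iw_ix_ix_i^\top$.

*Step 1: the removed weight.* Multiply (3.1) by $G$ and (3.2) by $H$, and take traces. This gives $\sum_iw_ig_i\le dk$ and $\sum_iu_i\le db$. Since $1-w_i=u_i+w_ig_i$, we obtain $\sum_i(1-w_i)\le d(b+k)$.

*Step 2: deleting $b$ points.* Let $y_i:=x_i/\sqrt{1+g_i}$.
$$\textbf{Claim: }\ \#J\ge n-b\ \Rightarrow\ T\preceq\sum_{i\in J}y_iy_i^\top+\rho I.\tag{3.3}$$
If $u_i<1$, then $\langle y_i,Hy_i\rangle\le1$, so $y_iy_i^\top\preceq H^{-1}$. If $u_i>0$, then $x_ix_i^\top/h_i$ is bounded above by both $y_iy_i^\top$ and $H^{-1}$. Together with (3.2), these facts give
$$\sum_{i\in J}u_iy_iy_i^\top+\rho I\ \succeq\ \Big(b-\sum_{i\notin J}u_i\Big)H^{-1}\ \succeq\ \sum_{i\notin J}(1-u_i)H^{-1}\ \succeq\ \sum_{i\notin J}(1-u_i)y_iy_i^\top.$$
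Adding $\sum_{i\in J}(1-u_i)y_iy_i^\top$ to both ends proves the Claim.

When $b=0$, we drop $H$ from the minimization and take $u_i=0$. Then (3.1) and Step 1 still hold, and (3.3) is immediate.

*Step 3: comparison with barriers.* Set $R:=T+\rho I=kG^{-1}$. Then (3.3) reads $R\preceq\Psi_J(R)+2\rho I$.

Let $Q$ be a barrier with associated set $J$, and take $\rho$ so small that $\Psi_J(Q)+2\rho I\prec Q$. Let $t$ be the least number with $R\preceq tQ$. If $t>1$, then
$$R\preceq\Psi_J(tQ)+2\rho I\preceq t\,\big(\Psi_J(Q)+2\rho I\big)\prec tQ,$$
which contradicts the minimality of $t$. So $T\preceq Q$ for all small $\rho$. Any limit point of the weights as $\rho\downarrow0$ has the required properties. □

**Remark 3.3.** Let $\rho,k\downarrow0$ in (3.3). We find that one can remove weight at most $db$ and obtain a matrix that lies below $\sum_{i\in J}x_ix_i^\top$ for *every* $J$ of size $n-b$. For $d=1$, removing the $b$ largest squares does this, so we have a matrix counterpart of [Fernandez-Rico, 2022, Proposition 2.7]. The amount $db$ is optimal, as $b$ copies of each basis vector show.

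**3.2 Control of the upper tail.**

*Proof of Theorem 1.4.* Apply Proposition 3.2 to the observations. The weights that satisfy its conclusion form a nonempty compact convex set. We choose the element closest to $(1,\dots,1)$. This choice is semialgebraic in the data, hence measurable, and it is invariant under invertible linear maps.

Fix $\tau>0$ and put $Q:=cn(\Sigma+\tau I)$. Define
$$N_i:=k\,Q^{-1/2}X_iX_i^\top Q^{-1/2},\qquad Y_i:=\frac{N_i}{1+\operatorname{tr}N_i}.$$
If $\lambda_{\max}(\sum_iY_i)<k$, then $Q$ is a barrier for the observations, with $J:=\{i:X_i'=X_i\}$.

Since $N_i$ has rank at most one, Lemma 2.3 gives $e^{\lambda Y_i}\preceq I+c(\lambda-\theta)N_i$. Also $\mathbb{E}[N_i]\preceq\frac{k}{cn}I$. By Theorem 2.1,
$$\mathbb{P}\left[\lambda_{\max}\Big(\sum_iY_i\Big)\ge k\right]\le d\,e^{-\lambda k}\left(1+\frac{(\lambda-\theta)k}{n}\right)^n\le d\,e^{-\theta k}.$$
Thus $\sum_iw_iX_i'X_i'^\top\preceq cn(\Sigma+\tau I)$ with probability at least $1-de^{-\theta k}$. These events decrease to the desired one as $\tau\downarrow0$. □

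## 4 Counting arguments for truncated forms

For $V\in\mathbb{R}^{r\times d}$, write $f_V(x):=\|Vx\|^2\wedge1$. The next packing bound does not depend on the number of points or on their sizes.

**Lemma 4.1.** *Let $x_1,\dots,x_m\in\mathbb{R}^d$, $\eta\in(0,1)$ and $K\ge2d$. Let $\mathcal V\subset\mathbb{R}^{r\times d}$ be a finite set such that $\sum_if_V(x_i)\le K$ for all $V\in\mathcal V$, and*
$$\sum_i|f_V(x_i)-f_{V'}(x_i)|>\eta K\quad\text{for all distinct }V,V'\in\mathcal V.$$
*Then*
$$\log\#\mathcal V\le C(r,\eta)\,d\,\big(\log(K/d)+\log\log(16d)\big).$$

*Proof.* We partition $\mathcal V$ twice and then use a volume bound.

*Step 1: subsets of maximal determinant.* Choose $\rho>0$ with $\rho\|V\|_F^2\le1$ for all $V\in\mathcal V$. For $J\subset[m]$, set $S_J:=\rho I+\sum_{i\in J}x_ix_i^\top$. Order the sets of size at most $2d$ by decreasing $\det S_J$, breaking ties in a fixed way.

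The set $U(V):=\{i:\|Vx_i\|>1\}$ has at most $K$ elements. Let $J(V)$ be the first set in our order that is disjoint from $U(V)$. List the distinct values of $J(V)$ in this order, and pair each with one corresponding $U(V)$. These pairs satisfy the hypotheses of Theorem 2.2. So the number of values of $J(V)$ is at most
$$\binom{2d+\lfloor K\rfloor}{2d}\le(eK/d)^{2d}.\tag{4.1}$$

Fix one value $J$, and consider only matrices $V$ with $J(V)=J$. Let $W:=\{i:\langle x_i,S_J^{-1}x_i\rangle\le1\}$.
$$\textbf{Claim: }\ i\notin W\ \Rightarrow\ i\in U(V).\tag{4.2}$$
This is the exchange argument used for volumetric spanners [Bhaskara et al., 2023]. Suppose $i\notin W\cup U(V)$. Then $i\notin J$, the set $J':=J\cup\{i\}$ is disjoint from $U(V)$, and $\det S_{J'}>2\det S_J$. The choice of $J$ forces $\#J'=2d+1$. The numbers $\langle x_j,S_{J'}^{-1}x_j\rangle$, $j\in J'$, add up to at most $d$, so one of them is at most $1/2$. Removing that index from $J'$ leaves a determinant larger than $\det S_J$, a contradiction.

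*Step 2: a Gaussian covering.* Since $J\cap U(V)=\emptyset$, we have $\operatorname{tr}(VS_JV^\top)\le1+2d\le3d$. For $i\in W$ this gives $\|Vx_i\|^2\le3d$, and hence $\|Vx_i\|^2\le3d\,f_V(x_i)$. Define
$$R:=S_J+\frac1K\sum_{i\in W}x_ix_i^\top,\qquad z_i:=R^{-1/2}x_i\quad(i\in W).$$
Then
$$\|VR^{1/2}\|_F^2\le6d,\qquad\|z_i\|\le1,\qquad\sum_{i\in W}\|z_i\|^2\le dK.$$

Let $\Gamma$ be an $r\times d$ standard Gaussian matrix and $s:=\sqrt{2\log(2dK)}\ge\sqrt2$. For $z_i\ne0$, Gaussian concentration gives
$$\mathbb{P}\big[\|\Gamma z_i\|>\sqrt r+s\big]\le e^{-s^2/(2\|z_i\|^2)}\le\|z_i\|^2e^{-s^2/2}.$$
So the symmetric set $B:=\{A:\|Az_i\|\le\sqrt r+s\text{ for all }i\in W\}$ has Gaussian measure at least $1/2$.

We now argue as in the proof of the dual Sudakov inequality [Ledoux and Talagrand, 1991]. Translating a symmetric set by $A$ multiplies its Gaussian measure by at least $e^{-\|A\|_F^2/2}$. Hence a family of pairwise disjoint sets $VR^{1/2}+B$ has at most $2e^{3d}$ members. A maximal such family splits our matrices into at most $2e^{3d}$ classes, each with a center $V_0$ such that
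$$\forall i\in W:\quad\|(V-V_0)x_i\|\le\Lambda:=2(\sqrt r+s).$$

*Step 3: a volume bound.* Fix a class and put $W':=\{i\in W:\|V_0x_i\|\le\Lambda+1\}$. For $V$ in the class, (4.2) and the last display show that $f_V(x_i)=1$ outside $W'$. On $W'$ we have $\|Vx_i\|\le3\Lambda$, so
$$\sum_{i\in W'}\|Vx_i\|^2\le9\Lambda^2K.$$
For distinct $V,V'$ in the class, we factor $f_V-f_{V'}$ as a difference of squares and apply Cauchy–Schwarz:
$$\eta K<2\sqrt K\,\Big(\sum_{i\in W'}\|(V-V')x_i\|^2\Big)^{1/2}.$$
Thus the vectors $(Vx_i)_{i\in W'}$ are $(\eta\sqrt K/2)$-separated. They lie in a Euclidean ball of radius $3\Lambda\sqrt K$ and dimension at most $rd$. So the class has at most $(1+12\Lambda/\eta)^{rd}$ members.

Together with (4.1), this gives
$$\#\mathcal V\le(eK/d)^{2d}\cdot2e^{3d}\cdot(1+12\Lambda/\eta)^{rd}.$$
The Lemma follows because $\log(2dK)\le2(K/d)\log(16d)$. □

## 5 Truncated empirical processes

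**5.1 A uniform lower bound.**

**Proposition 5.1.** *Make Assumption 1.1. Let $\eta\in(0,1)$ and $t\ge0$, and set*
$$\Delta:=C(\eta)\big(d\log\log(16d)+t\big)$$
*for a sufficiently large $C(\eta)$. With probability at least $1-e^{-t}$,*
$$\forall M\succeq0:\quad\sum_{i=1}^n\big(\langle X_i,MX_i\rangle\wedge1\big)\ \ge\ (1-\eta)\,n\,\mathbb{E}\big[\langle X_1,MX_1\rangle\wedge1\big]-\Delta.\tag{5.1}$$

*Proof.* Let $r:=\lceil2/\eta^2\rceil$ and $\beta:=\eta/8$. We will show that, with probability at least $1-e^{-t}$,
$$\textbf{Goal: }\ \forall V\in\mathbb{R}^{r\times d}:\quad\sum_if_V(X_i)\ge(1-4\beta)\,n\,\mathbb{E}[f_V(X_1)]-4\beta\Delta.\tag{5.2}$$

To see that this suffices, we use a rank-$r$ version of the random rounding in [Fernandez-Rico, 2022, Section 3.6]. Given $M$, take $V:=r^{-1/2}\Gamma M^{1/2}$ with $\Gamma$ standard Gaussian. Then $\|Vx\|^2$ has the law of $a\xi$, where $a:=\langle x,Mx\rangle$ and $\xi\sim\chi^2_r/r$. We have $(a\xi)\wedge1\ge(a\wedge1)(\xi\wedge1)$ and $\mathbb{E}[\xi\wedge1]\ge1-(2r)^{-1/2}$. With Jensen's inequality, this gives
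$$(1-\eta/2)(a\wedge1)\le\mathbb{E}_\Gamma[f_V(x)]\le a\wedge1.$$
Averaging (5.2) over $\Gamma$ therefore yields (5.1).

By continuity, it is enough to prove (5.2) for rational $V$. Let $(X_i^*)$ be an independent copy of the sample, and write
$$s:=\sum_if_V(X_i),\qquad s^*:=\sum_if_V(X_i^*),\qquad\mu:=\mathbb{E}[s].$$
Suppose that $V$ violates (5.2). We have $\operatorname{Var}(s^*)\le\mu$, and we may assume $\Delta\ge1/(2\beta^2)$. So with conditional probability at least $1/2$,
$$s^*\ge\mu-\sqrt{2\mu}\ge(1-\beta)\mu-\beta\Delta.$$
In that case $s<(1-3\beta)s^*-3\beta\Delta$. Let $j\ge0$ be least with $s+s^*\le K_j:=2^j\Delta$. Then $K_j\le4(s^*+\Delta)$, and therefore
$$s+s^*\le K_j\quad\text{and}\quad s^*-s>\tfrac34\beta K_j.\tag{5.3}$$

Now fix $j$ and condition on the unordered pairs $\{X_i,X_i^*\}$. Among the matrices with $s+s^*\le K_j$, take a maximal family whose functions $f_V$ are more than $\beta K_j/4$ apart in $\ell_1$ on the $2n$ points. If $C(\eta)$ is large, Lemma 4.1 bounds its size by $e^{\beta^2K_j/16}$, for every $j$.

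If some $V$ satisfies (5.3), then a member of this family has $s^*-s>\beta K_j/2$. For each member, $s^*-s$ is a Rademacher sum whose squared coefficients add up to at most $K_j$. Hoeffding's inequality bounds the probability of that deviation by $e^{-\beta^2K_j/8}$. Hence (5.2) fails with probability at most
$$2\sum_{j\ge0}e^{-\beta^22^j\Delta/16}\le e^{-t}.\qquad\square$$

**5.2 Control of the lower tail.** Define the set of *$\delta$-trimmed population covariances* by
$$\mathcal S_\delta:=\Big\{\mathbb{E}[\omega(X_1)X_1X_1^\top]\ :\ \omega:\mathbb{R}^d\to[0,1]\text{ measurable},\ \mathbb{E}[1-\omega(X_1)]\le\delta\Big\}.$$
This set is convex, and it is compact by weak-$*$ compactness in $L^\infty(P)$. For $\delta\le1$, every $S\in\mathcal S_\delta$ satisfies $\langle v,Sv\rangle\ge\sigma_\delta^2(v)$ for all $v$.

**Proposition 5.2.** *Suppose that (5.1) holds. Let $w\in[0,1]^n$ and*
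$$\delta\ge\frac{\sum_i(1-w_i)+\Delta}{(1-\eta)n}.$$
*Then some $S\in\mathcal S_\delta$ satisfies $(1-\eta)\,n\,S\preceq\sum_iw_iX_iX_i^\top$.*

*Proof.* If $\delta\ge1$, take $S=0$. Otherwise, suppose that no such $S$ exists. By separation, there is $M\succeq0$ such that $a(x):=\langle x,Mx\rangle$ satisfies
$$\sum_iw_i\,a(X_i)<(1-\eta)\,n\min_{S\in\mathcal S_\delta}\operatorname{tr}(MS).\tag{5.4}$$
Let $\tau\ge0$ be a $(1-\delta)$-quantile of $a(X_1)$. Choose $\omega$ equal to $1$ on $\{a<\tau\}$ and $0$ on $\{a>\tau\}$, with $\mathbb{E}[1-\omega(X_1)]=\delta$. This shows that the minimum in (5.4) is at most $\mathbb{E}[a(X_1)\wedge\tau]-\delta\tau$.

In particular $\tau>0$, and we may rescale $M$ so that $\tau=1$. Then (5.1) gives
$$\sum_iw_i\,a(X_i)\ge\sum_i\big(a(X_i)\wedge1\big)-\sum_i(1-w_i)\ge(1-\eta)\,n\,\big(\mathbb{E}[a(X_1)\wedge1]-\delta\big),$$
which contradicts (5.4). □

## 6 The final estimator

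**Theorem 6.1.** *Make Assumption 1.1. Fix $c>1$, $\alpha\in(0,1)$ and $0<\eta<1-1/c$. Take the weights of Theorem 1.4 with $k:=\log(2d/\alpha)/\theta((1-\eta)c)$, and define*
$$\widehat\Sigma:=\frac1{(1-\eta)n}\sum_{i=1}^nw_iX_i'X_i'^\top,$$
$$\delta:=\frac{d(b+k)+b+C(\eta)\big(d\log\log(16d)+\log(2/\alpha)\big)}{(1-\eta)n}.$$
*With probability at least $1-\alpha$, there is $S\in\mathcal S_\delta$ with $S\preceq\widehat\Sigma\preceq c\,\Sigma$.*

*Proof.* By Theorem 1.4, $\widehat\Sigma\preceq c\Sigma$ with probability at least $1-\alpha/2$.

Next, let $\widetilde w_i:=w_i\mathbf 1_{X_i'=X_i}$. Then $\sum_i(1-\widetilde w_i)\le d(b+k)+b$ and $\sum_i\widetilde w_iX_iX_i^\top\preceq(1-\eta)n\widehat\Sigma$. To finish, apply Proposition 5.1 with $t=\log(2/\alpha)$, and then Proposition 5.2 to $\widetilde w$. □

*Proof of the upper bound in Theorem 1.3.* As $d\to+\infty$, the terms $b$, $d\log\log(16d)$ and $\log(2/\alpha)$ are all $o(n\delta_0)$. Hence
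$$\limsup\frac{\delta_\star}{\delta_0}\le\frac{\theta(c)}{(1-\eta)\,\theta((1-\eta)c)}.$$
The right side tends to $1$ as $\eta\downarrow0$. □

**Remark 6.2** (Deleting whole points). The one-sided spectral rounding theorem of [Lau and Zhou, 2022] gives the following, with a universal constant $C$. For any $x_i\in\mathbb{R}^d$, $u\in[0,1]^n$ and $\eta\in(0,1/4)$, there is $J\subset[n]$ with
$$\sum_{i\in J}x_ix_i^\top\succeq\sum_iu_ix_ix_i^\top\quad\text{and}\quad\#J\le(1+C\eta)\sum_iu_i+Cd/\eta.$$
Apply this with $u_i=1-w_i$ and delete the points in $J$. The upper bound on $\widehat\Sigma$ is preserved, and $d=o(n\delta_0)$. So the optimum in Theorem 1.3 is also attained by a multiple of the sample covariance of a subsample.

## 7 The minimax lower bound

*Proof of the lower bound in Theorem 1.3.* Take $\theta$ and $\zeta$ from Lemma 2.3, fix $0<\eta<\zeta/3$, and write $L:=\log(d/\alpha)$. Consider any estimator that satisfies (1.1) with probability at least $1-\alpha$ whenever Assumption 1.1 holds. All statements below hold far enough along the sequence of parameters.

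*Step 1: two Poisson laws.* Set
$$N:=\left\lfloor\frac{(1-\eta)L}{\theta\zeta}\right\rfloor,\qquad m_0:=Ne^{-\theta},\qquad m_1:=(1-\eta)(N+b),\qquad p:=\frac{8\alpha}{\eta^2d}.$$
Note that $N-cm_0=\zeta N$ and $N-m_0=c\theta m_0$.

We have $m_1\to+\infty$ and $e^{-\theta}<1-\eta$. So a Poisson$(m_1)$ variable lies in $[m_0,N+b]$ with probability $1-o(1)$. Let $\nu$ be its law conditioned on that event.

The Poisson$(m_0)$ probability of each integer in $[m_0,N]$ is at least
$$\frac{e^{-m_0}m_0^N}{N!}\ge\frac{e^{N-m_0-\theta N}}{e\sqrt N}=\frac{e^{-\theta\zeta N}}{e\sqrt N}\ge\frac{e^{-(1-\eta)L}}{e\sqrt N}\ge p.$$
Thus Poisson$(m_0)$ is a mixture in which one component has weight $p$ and is the law of $Z\wedge N$, with $Z\sim\nu$.

*Step 2: genuine and fake coordinates.* Independently for each $j\in[d]$, let $\mu_j=m_0$ with probability $\eta$, and $\mu_j=m_1$ otherwise. Draw $Y_j\sim\text{Poisson}(\mu_j)$, using the mixture when $\mu_j=m_0$.

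- Call $j$ *genuine* if $\mu_j=m_1$ and $Y_j\in[m_0,N+b]$.
- Call $j$ *fake* if $\mu_j=m_0$ and the component of weight $p$ was used, so that $Y_j=Z_j\wedge N$ with $Z_j\sim\nu$.

Let $\widetilde Y_j:=Z_j$ for fake $j$, and $\widetilde Y_j:=Y_j$ otherwise. Then $0\le\widetilde Y_j-Y_j\le b$.

Let $D$ be the set of genuine or fake coordinates. For both kinds, $\widetilde Y_j$ has law $\nu$. So, given $D$ and $\widetilde Y$, the elements of $D$ are fake independently, each with the same probability $q\in[\eta p,2\eta p]$. Observe that $dq\le16\alpha/\eta\to0$.

*Step 3: the samples.* For each $j$, throw $\widetilde Y_j$ balls labeled $j$ independently and uniformly into $n$ boxes. Give each ball an independent uniform priority in $[0,1]$ and an independent uniform sign. Let $\widetilde X_i=\pm e_j$ record the sign and label of the ball of highest priority in box $i$, with $\widetilde X_i=0$ for an empty box. Define $X_i$ in the same way, using only the first $Y_j$ balls of each label $j$.

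Given $\mu$, the $X_i$ are i.i.d. and centered, and
$$\Sigma_{jj}=\mathbb{P}\big[X_1\in\{\pm e_j\}\mid\mu\big]=\frac{\gamma\mu_j}{n},\qquad\text{where }\gamma:=\frac{1-e^{-s}}{s},\quad s:=\frac1n\sum_j\mu_j.$$
Since $s\le dm_1/n=O(\delta_0)$, we have $1-\eta\le\gamma\le1$.

If there is at most one fake coordinate, then $\widetilde X$ and $X$ differ in at most $b$ places. Take $X'=\widetilde X$ in that case and $X'=X$ otherwise. Let $\widehat\Sigma$ be the value of the estimator on $\widetilde X$. Applying its guarantee conditionally on $\mu$, we get
$$\mathbb{P}\big[\text{there is at most one fake coordinate, and (1.1) fails}\big]\le\alpha.\tag{7.1}$$

*Step 4: most diagonal entries must be small.* Let
$$G:=\{j\in D:\widehat\Sigma_{jj}>cm_0/n\}.$$
If a fake coordinate lies in $G$, the right side of (1.1) fails. Given $D$ and $\widetilde Y$, the matrix $\widehat\Sigma$ is independent of which coordinates are fake. Therefore (7.1) implies
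$$\alpha\ge q(1-q)^d\,\mathbb{E}[\#G]\ge\frac{\eta p}{2}\,\mathbb{E}[\#G].$$
That is, $\mathbb{E}[\#G]\le\eta d/4$, so $\#G\le\eta d$ with probability at least $3/4$.

With probability $1-o(1)$, there is no fake coordinate, (1.1) holds, and $\#D\ge(1-2\eta)d$. Fix an outcome with these three properties and $\#G\le\eta d$. The set $E:=D\setminus G$ then consists of at least $(1-3\eta)d$ genuine coordinates.

By averaging over signs, some vector $v=\sum_{j\in E}\pm e_j$ satisfies
$$\langle v,\widehat\Sigma v\rangle\le\sum_{j\in E}\widehat\Sigma_{jj}\le\#E\,\frac{cm_0}{n}.$$
For this fixed $v$, the population law of $\langle X_1,v\rangle^2$ is Bernoulli with mean $\#E\,\gamma m_1/n$. Hence $\sigma^2_\delta(v)\ge\#E\,\gamma m_1/n-\delta$. The left side of (1.1) now gives
$$n\delta\ge\#E\,\big((1-\eta)m_1-cm_0\big)\ge(1-3\eta)\left(1-\frac{2\eta}{\zeta}\right)d\,(b+\zeta N).$$
Finally, $\zeta N\ge(1-\eta)L/\theta-1$. Letting $\eta\downarrow0$ proves $\liminf\delta_\star/\delta_0\ge1$. □

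**Remark 7.1.** In the regime of Theorem 1.3, any rule that ensures $\frac1n\sum_iw_iX_i'X_i'^\top\preceq c\Sigma$ with probability $1-\alpha$ must be allowed to remove weight $(1-o(1))\,n\delta_0$. Indeed, the proof of Theorem 6.1 turns any such rule into an estimator with parameters $c/(1-\eta)$ and $2\alpha$, for arbitrarily small $\eta$. The lower bound applies to that estimator.

## 8 Conclusions

Without assumptions on the distribution, the optimal trimming level for a covariance matrix is $d\,(\epsilon+\log(d/\alpha)/(\theta(c)n))$. Distributions supported on the coordinate axes are asymptotically the hardest. Two questions remain open.

**Research direction 1.** *Other regimes.* Theorem 1.4 holds for all $c$ and $d$, whereas Theorem 1.3 fixes $c$ and lets $d$ grow. What is the exact behavior of $\delta_\star$ for fixed $d$, or when $c\downarrow1$ with $n$?

**Research direction 2.** *Effective rank.* The requirement (1.1) is invariant under linear maps, so the ambient dimension appears in the answer. What is the optimal trimming level if an additive error proportional to $\|\Sigma\|_{\rm op}$ is allowed?

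## Appendix A

*Proof of Lemma 2.3.* Since $c=(e^\theta-1)/\theta<e^\theta$, we have $\zeta\in(0,1)$. Substituting $u=\ell/(1+\ell)$, we must show that
$$\varphi(u):=\frac{(e^{\lambda u}-1)(1-u)}{u}\le c(\lambda-\theta)\qquad(0<u<1).$$
The identities $\lambda\zeta=\theta$, $e^\theta-1=c\theta$ and $1-\zeta=ce^{-\theta}$ give
$$\varphi(\zeta)=c(\lambda-\theta),\qquad(\log\varphi)'(\zeta)=\frac{\lambda e^\theta}{e^\theta-1}-\frac1{\zeta(1-\zeta)}=0.$$
Expanding $\varphi$ in a power series, we find
$$u^{2-\lambda}\varphi'(u)=\sum_{j\ge1}\frac{j\,\lambda^j}{(j+1)!}\,(\lambda-j-1)\,u^{-(\lambda-j-1)}.$$
Every term is nonincreasing in $u>0$, and the sum vanishes at $\zeta$. So $\varphi'\ge0$ before $\zeta$ and $\varphi'\le0$ after it. Hence $\varphi$ attains its maximum at $\zeta$. □
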